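# RATIONAL RE-ESTIMATION FORMULAS ON NONSINGULAR ALGEBRAIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

On a product of simplices, a polynomial $P$ with positive coefficients is increased by computing the numbers $x_{ij}\,\partial P/\partial x_{ij}$ and normalizing each row. This is the growth transformation $\mathscr T_P$ of Baum and Eagon [1] and Baum and Sell [2]. The rule that turns these numbers into a new point is rational, and it is the same for every $P$. We determine all nonsingular algebraic submanifolds of a simplex that admit such a rule. In suitable coordinates the rule is always $\mathscr T$.

Let $X$ be an irreducible closed subvariety of $(\mathbb C^*)^n$, defined over $\mathbb R$, on which $x_1+\dots+x_n$ is constant. Let $M=X\cap\mathbb R^n_+$ be its part in the open positive orthant, and assume $M\neq\emptyset$. A *re-estimation formula* for $M$ is a rational map $\pi:\mathbb R^n_+\to M$, defined on the whole orthant, such that

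$$\sigma_P(x)=\pi\Big(x_1\frac{\partial P}{\partial x_1},\dots,x_n\frac{\partial P}{\partial x_n}\Big)$$

satisfies $P(x)\le P(\sigma_P(x))$ on $M$ for every polynomial $P$ with positive coefficients in which each variable occurs. Our main result is the following.

**THEOREM.** *Assume that $X$ is nonsingular, of dimension $k$. Then $M$ has a re-estimation formula if and only if there is a diffeomorphism $\mu$ of the cube $(0,1)^k$ onto $M$ of the form*

$$\mu_j(\theta)=c_j\prod_{i=1}^k\theta_i^{a_{ij}}(1-\theta_i)^{b_{ij}},\tag{1}$$

*with $c_j>0$ and nonnegative integers $a_{ij},b_{ij}$. The formula is then unique, and*

$$\sigma_P\circ\mu=\mu\circ\mathscr T_Q,\tag{2}$$

*where $Q$ is the polynomial in the $2k$ variables $\theta_i,1-\theta_i$ obtained by substituting (1) in $P$.*

Nonsingularity is required at all complex points with nonzero coordinates, and nothing is assumed on the coordinate hyperplanes. The hypothesis holds for every linear model and every log-linear model.

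A re-estimation formula is the same thing as a rational maximum likelihood estimator. Huh [12], extending Kapranov [13], showed that such estimators are products of powers of linear forms. Duarte, Marigliano and Sturmfels [7] developed the real version and constructed many examples from discriminants. These results describe the shape of the estimator but do not say which nonsingular manifolds occur.

Among linear models the answer follows from [14] and [3]. Among log-linear models the question is equivalent to classifying the toric patches with rational linear precision [9]. It was answered in dimension two in [10] and is stated as open in higher dimensions in [5]; see [4], [5] and [6] for partial results. Our theorem includes these cases, but assumes neither structure, nor even that a parametrization is given. The central step is a rigidity statement: a nonsingular hypersurface with a rational estimator and a suitable positivity property is necessarily log-linear (Theorem 2).

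In § 2 we reduce the problem to hypersurfaces, and in § 3 we prove the rigidity statement. An example in § 4 shows that nonsingularity cannot be omitted. The main theorem is deduced in § 5, using one result whose proof occupies § 6.

## 2. Varieties of degree one

Let $T$ be a complex torus with character lattice $\Lambda\cong\mathbb Z^d$ and positive part $T_+$. For an integral linear form $\rho$ on $\Lambda$ and $s\in\mathbb C^*$, define $s^\rho\in T$ by $(s^\rho)^m=s^{\rho(m)}$. For a Laurent polynomial $f=\sum w_mx^m$ put
$$Df(x)=\sum w_mx^m\,m\in\Lambda_{\mathbb C}.$$
A vector $u\in\Lambda_{\mathbb C}$ is *conormal* to $X\subset T$ at a nonsingular point $x$ if $u\cdot d\log x$ vanishes on the tangent space, that is, if $x$ is a critical point of $x^u$ on $X$.

**DEFINITION.** An irreducible closed subvariety $X\subset T$ has *degree one* if a generic $u$ is conormal at exactly one nonsingular point $\psi(u)$.

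The conormal pairs $(x,u)$ form an irreducible variety of dimension $d$. Hence $X$ has degree one as soon as some rational map $\psi$ supplies such a point for generic $u$, and $\psi$ is then dominant. We use the following theorem of Huh [11].

**(H)** *If $X\subset T$ is closed, irreducible and nonsingular, then a generic $u$ is conormal at exactly $(-1)^{\dim X}\chi(X)$ points, where $\chi$ is the Euler characteristic.*

**LEMMA 1.** *If $\pi$ is a re-estimation formula for $M$, then $\pi(u)$ maximizes $x^u$ on $M$. In particular, if $X$ is nonsingular, it has degree one.*

*Proof.* Let $u$ have positive integer entries, let $s>0$, and let $x\in M$. For $P(y)=s\,y^u/x^u$ we have $\sigma_P(x)=\pi(su)$, so $x^{su}\le\pi(su)^{su}$. The vectors $su$ are dense in the orthant. ∎

The next lemma is due to Kapranov and Huh [13], [12].

**LEMMA 2.** *If $X$ has degree one, then*

$$\psi(u)=c\prod_{\rho\in B}\rho(u)^\rho,\qquad \sum_{\rho\in B}\rho=0,\tag{3}$$

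*where $c\in T$ and $B$ is a unique finite set of nonzero, pairwise nonproportional integral forms.*

*Proof.* Take an irreducible hypersurface along which some $\psi^m$ has a zero or pole, and let $\rho(m)$ be the order of $\psi^m$ along it. The residue of the identity $u\cdot d\log\psi=0$ shows that the hypersurface is $\rho(u)=0$. The sum vanishes because $\psi(su)=\psi(u)$. ∎

We call the members of $B$ the *Horn forms* of $X$. They span the dual of $\Lambda_{\mathbb C}$ unless $X$ lies in a translate of a proper subtorus.

**DEFINITION.** A variety $X$ of degree one is *admissible* if

(i) it is nonsingular, is defined over $\mathbb R$, and meets $T_+$;

(ii) some Laurent polynomial $S$ with positive coefficients is constant on $X$, and the monomials of $S$ together define a generically finite map on $X$.

The partition of $B$ in the next theorem is the one familiar from dual defective toric varieties, cf. [8].

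**THEOREM 1.** *Let $X$ be admissible, of codimension at least two, and not contained in a translate of a proper subtorus. Then there are a point $x\in X\cap T_+$ and admissible hypersurfaces $X_1,\dots,X_s$ in subtori of $T$, each of dimension less than $\dim X$, such that $(y_j)\mapsto x\,y_1\cdots y_s$ maps $\prod X_j$ birationally to $X$.*

*Proof.* Choose a generic conormal pair $(x,u)$ with $x$ positive and $u$ real. Let $K$ be the conormal space at $x$. Divide $B$ into classes $B_1,\dots,B_s$ of forms whose restrictions to $K$ are proportional. The partition is the same for all generic pairs. Since $B$ spans, $s\ge\dim K\ge2$. Since $\psi$ is constant on $K$, each class has sum zero.

Let $W_j$ be the span of $B_j$, let $T_j$ be the corresponding subtorus, and put
$$W_j^0=\{w\in W_j:w(u)=0\},\qquad \psi_j(v)=\prod_{\rho\in B_j}\big(\rho(v)/\rho(u)\big)^\rho.$$
Then $\psi=x\prod\psi_j$, and $d\log\psi_j$ takes its values at $u$ in $W_j^0$. Conversely $W_j^0$ annihilates $K$. So the tangent space of $X$ at $x$ is $\sum W_j^0$.

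We show that this sum is direct. Let $\mathscr R=\{(w_j)\in\bigoplus W_j:\sum w_j=0\}$, and define $A_v:\mathscr R\to\mathbb C^s$ by $A_v(w)=(w_j(v))_j$. This map is linear in $v$ and has maximal rank at $v=u$. Therefore $A_v(\ker A_u)\subset\operatorname{im}A_u$ for all $v$.

For generic $u'\in K$, let $t_j$ be the common value of $\rho(u')/\rho(u)$ on $B_j$. The $t_j$ are distinct, and the functional $(t_j)$ annihilates $\operatorname{im}A_u$. Hence $(w_j)\in\ker A_u$ implies $\sum t_jw_j=0$, and so $(t_jw_j)\in\ker A_u$. By iteration and Vandermonde's determinant, every $w_j$ is zero.

It follows that the closure $X_j$ of the image of $\psi_j$ is a hypersurface of degree one in $T_j$, and that $\sum\dim X_j=\dim X$. Each $\dim X_j$ is positive, because $\dim W_j\ge2$. The $\psi_j$ are constant on the generic fibers of $\psi$, so they supply a rational inverse to the product map.

The fiber through $x$ of $X\to T/T_j$ is nonsingular by generic smoothness. It contains $xX_j$, and it is not all of $xT_j$ because $W_j^0\ne W_j$. Thus $xX_j$ is a component of this fiber, and $X_j$ is nonsingular. Finally $X_j$ is real, contains $1$, and satisfies (ii) with the polynomial $y\mapsto S(xy)$. ∎

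## 3. Admissible hypersurfaces

Throughout this section $X$ is an admissible hypersurface and $d\ge2$.

**THEOREM 2.** *There are an integral form $N$ and a real Laurent polynomial $f$, all of whose exponents satisfy $N(m)=1$, such that $X=\{f=1\}$. One of the Horn forms is a negative multiple of $N$.*

The proof requires six lemmas. We may assume that $S=\sum w_mx^m$ has no constant term and equals $1$ on $X$. Its exponents span $\Lambda_{\mathbb R}$, since otherwise all conormal vectors would lie in a hyperplane. Let $C$ be the cone they generate.

**LEMMA 3.** *Each Horn form has constant sign on $C$, and $C$ is pointed. For $u\in\operatorname{int}C$ we have $\psi(u)\in T_+$ and $S(\psi(u))=1$, and $DS(\psi(u))$ is a positive multiple of $u$.*

*Proof.* In logarithmic coordinates $S$ is strictly convex. So $\{S=1\}\cap T_+$ is a connected analytic hypersurface. As $X$ contains an open piece of it, $X$ contains all of it.

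For $u\in\operatorname{int}C$, the function $x^u$ attains a maximum on $\{S\le1\}\cap T_+$, at a point where $S=1$ and $DS$ is a positive multiple of $u$. For generic $u$ this point is $\psi(u)$. Hence $\psi^m$ is bounded on $\operatorname{int}C$ for each exponent $m$ of $S$. If a Horn form changed sign on $C$, one of these functions would have a pole inside $C$. Thus $\psi$ is regular on $\operatorname{int}C$, and the assertions extend by continuity. The cone is pointed because $B$ spans. ∎

We accordingly speak of *positive* and *negative* Horn forms. Write $|\rho|$ for the form $\pm\rho$ that is nonnegative on $C$, so that $\psi=c\prod|\rho|^\rho$ with $c\in T_+$. A form is *interior* for a cone if it vanishes at no nonzero point of that cone. A *facet form* is the primitive nonnegative equation of a facet.

Let $\tau$ be a nonzero face of $C$, with linear span $\langle\tau\rangle$. We use the following notation.

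- A subscript $\tau$ on a polynomial selects the terms with exponent in $\tau$.
- $B^\tau$ is the set of Horn forms vanishing on $\tau$, and $\gamma$ is their sum.
- $\psi^\tau=\prod_{B^\tau}|\rho|^\rho$ and $\psi=\psi^\tau\Psi$. The map $\psi^\tau$ goes from $\Lambda_{\mathbb C}/\langle\tau\rangle$ to the subtorus with character lattice $\Lambda/(\Lambda\cap\langle\tau\rangle)$.
- $\psi_\tau$ is given by $\psi_\tau(u)^m=\Psi(u)^m$ for $u,m\in\langle\tau\rangle$.

The map $\psi_\tau$ has the form (3). Its set of forms $B_\tau$ is obtained by restricting the members of $B$, adding those that become proportional, and discarding zeros.

**LEMMA 4.** (a) *Lemma 3 holds for $\tau,S_\tau,\psi_\tau$.*

(b) *If $\tau\ne C$, then $\gamma>0$ on $C\setminus\tau$. There is a Laurent polynomial $e$ with positive coefficients, whose exponents satisfy $\gamma(m)=1$ and generate the quotient cone $C/\tau$, such that $De\circ\psi^\tau$ is the identity.*

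(c) *If $\dim\tau\ge2$, the positive members of $B_\tau$ are exactly the facet forms of $\tau$.*

(d) *If $\dim\tau\geq3$ and two facets $h=0$, $h'=0$ of $\tau$ do not meet in codimension two, then the members of $B_\tau$ in the span of $h,h'$ have sum $\alpha h+\beta h'$ with $\alpha,\beta\le0$.*

*Proof.* Let $\tau\neq C$. Take $u''$ in the relative interior of $\tau$, take $v\in\operatorname{int}C$, and put $u=u''+\varepsilon v$. Then

$$\psi(u)^m=\varepsilon^{\gamma(m)}\big(\psi^\tau(v)^m\,\Psi(u'')^m+O(\varepsilon)\big).\tag{4}$$

The vector $DS(\psi(u))=\kappa u$ is a convex combination of the exponents, so $\kappa$ stays away from $0$ and $\infty$. Modulo $\langle\tau\rangle$, its terms with $m\notin\tau$ lie in a pointed cone and add up to $\varepsilon\kappa v$. Hence the least value of $\gamma$ on these exponents is $1$.

Letting $\varepsilon\to0$ gives (a), and shows that $\kappa$ has a limit $\kappa_0$ independent of $v$. Dividing by $\varepsilon$ gives (b), with
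$$e(z)=\kappa_0^{-1}\sum_{\gamma(m)=1}w_m\Psi(u'')^mz^m .$$

These arguments use only the conclusions of Lemma 3, so it suffices to prove (c) for $C$. If $\tau$ is a facet, then $B^\tau=\{\gamma\}$, and $\gamma$ is primitive and positive. Conversely let $h\in B$ be positive, and put $\tau=C\cap\{h=0\}$. If $\tau=\{0\}$, every term of $S\circ\psi=1$ vanishes along $h=0$, which is absurd. Otherwise every term of $De(\psi^\tau(v))=v$ vanishes along $h=0$. The quotient space is then a line, so $\tau$ is a facet.

For (d), restrict to the facet $h=0$. If $\beta>0$, then $\beta h'$ is a facet form there by (c), contrary to hypothesis. The same applies to $\alpha$. ∎

Let $F$ be the real irreducible equation of $X$, and write $1-S=FG$. By considering Newton polytopes, we can normalize $F$ and $G$ to have constant term $1$ and exponents in $C$. Define $\lambda$ by

$$-DF(\psi(u))=u/\lambda(u).\tag{5}$$

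Since $X$ is nonsingular, $\lambda$ has no zero or pole off the hyperplanes $\rho=0$. Up to a constant, it is therefore a product of integral powers of Horn forms, of total degree one. Our aim is to show that $\lambda$ is linear.

**LEMMA 5.** *For each face $\tau$ of dimension at least two, the restriction $\lambda_\tau$ of $\lambda$ to $\langle\tau\rangle$ is, up to a constant, a product of integral powers of interior members of $B_\tau$. Moreover (5) holds for $F_\tau,\psi_\tau,\lambda_\tau$.*

*Proof.* On $X$ we have $DS=-G\,DF$. Along (4), both $G$ and $DF$ converge, and their product has a nonzero limit. Thus $DF$ tends to the nonzero vector $DF_\tau(\psi_\tau(u''))$. So $\lambda(u''+\varepsilon v)$ has a finite nonzero limit independent of $v$, and no member of $B^\tau$ occurs in $\lambda$. This holds for all nonzero proper faces. Hence only interior forms occur in $\lambda$, and (5) passes to the faces.

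Let $\Pi$ be a real hyperplane of $\langle\tau\rangle$ that meets $\tau$ only at $0$ and is not the zero set of a member of $B_\tau$. We show by descending induction on $\tau$ that $\lambda_\tau$ has order zero along $\Pi$. This is clear for $\tau=C$.

Consider the faces $\tau^+$ having $\tau$ as a facet. If for one of them the facet form of $\tau$ is the only member of $B_{\tau^+}$ vanishing on $\Pi$, the assertion follows from the induction hypothesis.

Otherwise every $B_{\tau^+}$ has further members vanishing on $\Pi$. Their restrictions to $\tau$ add up to zero, so one of them is positive. Its facet meets $\tau$ only at $0$. Let $b$ be the sum of all members of $B$ vanishing on $\Pi$. Then $b=0$ on $\tau$, and Lemma 4(d) gives $b\le0$ on every $\tau^+$. Consequently $b\le0$ on $C$.

The curve $v(s)=De(s^{-b})$ is therefore polynomial in $s$, and $\psi^\tau(v(s))=s^{-b}$. Lift it linearly to $\Lambda_{\mathbb C}$ and put
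$$u(s)=u_0+s\,(u_1+v(s)),$$
with $u_0\in\Pi$ and $u_1\in\langle\tau\rangle$ generic. In $\psi(u(s))$ the forms of $B^\tau$ contribute $s^{\gamma-b}$. The other forms contribute $s^{b-\gamma}$ times a factor that converges in $T$. So $\psi(u(s))$ converges to a point of $X$, where $DF\ne0$. By (5), $\lambda(u(s))$ has order zero at $s=0$. This order equals that of $\lambda_\tau$ along $\Pi$. ∎

We call a two-dimensional face of $C$ an *edge*.

**LEMMA 6.** *Let $\eta$ be an edge with facet forms $h,h'$. Then $B_\eta=\{h,h',-(h+h')\}$, and $\lambda_\eta$ is a multiple of $h+h'$. There is a lattice vector $\xi\in\langle\eta\rangle$ with $h(\xi)=1$ and $h'(\xi)=-1$. The primitive generators of the two rays of $\eta$ differ by $L\xi$ for a positive integer $L$.*

*Proof.* By Lemma 5, $DF_\eta$ gives a regular left inverse to $\psi_\eta$ on the projective line minus $|B_\eta|$ points. Also $\psi_\eta$ leaves every compact set at each puncture. It is thus a closed embedding, with image of degree one, and (H) gives $|B_\eta|=3$. Hence
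$$\psi_\eta^m=c^m\theta^{h(m)}(1-\theta)^{h'(m)},\qquad\theta=h/(h+h').$$

Use $(h,h')$ to identify the lattice with a subgroup of $\mathbb Z^2$. Let $(\zeta,\zeta')$ be a nontrivial character of the quotient. Since $h,h'$ are primitive, $\zeta\ne1$ and $\zeta'\ne1$. If $\zeta\ne\zeta'$, then $\theta=(1-\zeta')/(\zeta-\zeta')$ and $\zeta\theta$ have the same image, which is impossible. So the subgroup is $\{(i,j):L\mid i+j\}$ for some $L$. ∎

We call $\pm\xi$ the *direction* of the edge and $L$ its *length*.

**LEMMA 7.** *A three-dimensional face $\tau$ has three or four edges. If it has four, and two opposite edges have different directions, then one of the other edges is longer than both.*

*Proof.* View $\tau$ as a polygon in the projective plane, with sides $h_i=0$ $(1\le i\le r)$ in cyclic order. Write the negative members of $B_\tau$ as $-g$, and call the lines $g=0$ *negative lines*. They miss the interior of the polygon, and $\sum g=\sum h_i$.

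Call the intersection of two nonadjacent side lines a *crossing*. Let $p_i$ be the point of the $i$th side line given by its direction. By Lemma 6:

- a negative line meets the $i$th side line at a vertex, at a crossing, or at $p_i$;
- the exponents in $\lambda_\tau$ of the lines through a point of the $i$th side line add up to $1$ at $p_i$ and to $0$ elsewhere.

*The case $r\ge5$.* Let $n_g\le r/2$ be the number of crossings on $g=0$. Summing Lemma 4(d) over all crossings gives
$$\sum n_g\,g\ \ge\ (r-3)\sum h_i=(r-3)\sum g\qquad\text{on }\tau.$$
Hence $r\le6$, every $n_g$ equals $r-3$, and the forms through each crossing add up to zero. In particular no $p_i$ is a crossing.

If $r=6$, no negative line can then pass through $p_1$, a contradiction. If $r=5$, the two crossings on a negative line involve four sides, and the omitted side determines the line. Only the line omitting side $i$ can pass through $p_i$, so it has exponent $1$. Then $\lambda_\tau$ has degree five, again a contradiction.

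*The case $r=4$.* Let $q$ be the crossing of sides $1,3$ and $q'$ that of sides $2,4$. The exponents show that $p_1=q$ if and only if $p_3=q$, and likewise for $q'$.

Suppose that no $p_i$ is a crossing. Then the forms through $q$ add up to zero, and so do those through $q'$. Call a negative line *stray* if it contains neither point. Let $-g_0$ be the member of $B_\tau$ vanishing on the line $qq'$, or zero if there is none. Since all forms add up to zero, $g_0$ is the sum of the stray $g$.

If there were no stray line, each negative line would contain exactly one of $q,q'$, and $\lambda_\tau$ would have degree zero. So $g_0\ne0$, and there are at least two stray lines. A stray line missing the polygon contains all four $p_i$. One through a vertex contains the $p_i$ of the two sides not meeting that vertex. Therefore the stray lines all pass through vertices, and through distinct ones.

It follows that a factor of $\lambda_\tau$ through $p_1$ passes through $q'$, and hence through $p_3$. Similarly $p_2,p_4,q$ are collinear. Send $qq'$ to infinity and make the polygon the unit square. After reflections, the $p_i$ are
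$$(0,\beta),\quad(1,\beta),\quad(\alpha,0),\quad(\alpha,1),\qquad\alpha,\beta<0.$$
A stray line through any vertex other than $(0,0)$ would now cut the square. This contradicts the existence of two stray lines.

We may thus assume $p_1=p_3=q$. Every negative line misses one of the closed sides $1,3$, so it contains $q$ and hence no vertex. Thus the facet forms of each edge are the restrictions of the neighboring $h_i$.

Let $m_{ij}$ be the primitive generators of the rays, and $L_i,\xi_i$ the lengths and directions. Choose signs so that $\xi_1=\xi_3=\xi$, $h_2(\xi)=1$, and $h_1(\xi_2)=h_1(\xi_4)=1$. Then $L_2=h_1(m_{23})=h_1(m_{34})=L_4$, and going around the polygon gives
$$(L_3-L_1)\,\xi=L_2\,(\xi_4-\xi_2).$$
As $\xi$ is primitive, $\xi_2\ne\xi_4$ implies $\max(L_1,L_3)>L_2$. ∎

**LEMMA 8.** *Let $\eta$ be a longest edge of a face $\tau$, with direction $\xi$. Then each member of $B_\tau$ vanishes at $\xi$ or on a bounding ray of $\eta$.*

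*Proof.* Otherwise some member meets the projective line of $\eta$ only at a point $p$ outside $\eta$ and different from $\xi$. Call a form *special* if it vanishes at $p$ but not on $\eta$. Take a minimal face $\tau'$, with $\eta\subset\tau'\subset\tau$, such that $B_{\tau'}$ has a special member. By Lemma 6 the special members add up to zero on $\eta$. So one of them is positive, and $\dim\tau'\ge3$.

If $\dim\tau'=3$, this positive form defines the edge opposite to $\eta$. Its direction differs from that of $\eta$, and Lemma 7 gives a longer edge.

If $\dim\tau'\ge4$, choose two facet forms $h_1,h_2$ of $\tau'$ vanishing on $\eta$. By minimality the special forms cancel on both facets. The facet forms in the span of $h_1,h_2$ and one special positive form are, projectively, the vertices of a convex polygon. One side is $h_1h_2$, and all the other vertices are special.

Let $h'$ be the other neighbor of $h_1$. Cancellation on $h_1=0$ gives a special negative form $-g$ with $g$ strictly between $h_1$ and $h'$. Cancellation on $h_2=0$ places $g$ strictly between $h_2$ and another vertex. This is impossible for a point on the side $h_1h'$. ∎

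*Proof of Theorem 2.* We show by induction on $\dim\tau$ that $\lambda_\tau$ is linear, starting from Lemma 6. By Lemmas 5 and 8, $\lambda_\tau$ is invariant under translation by the direction $\xi$ of a longest edge. It is therefore determined by its restriction to a facet whose form does not vanish at $\xi$, and that restriction is linear.

So $N=\lambda$ is linear, and it is a multiple of a negative Horn form. By (5), the polynomial $1+N(DF)$ vanishes on $X$. Its exponents are among those of $F$ and its constant term is $1$, so it equals $F$. Thus $F=1-f$, where $N=1$ on the exponents of $f$.

These exponents generate $\Lambda$. Otherwise a nontrivial element of $T$ would preserve $X$, and $X$ would not have degree one. Hence $N$ is integral. ∎

We say that $X$ is *regular* if all its negative Horn forms are interior. This property passes to the faces of $C$.

**LEMMA 9.** *If $X$ is regular, there are a proper face $\tau$ and monomial coordinates $(y,t_1,\dots,t_r)$, scaled by positive constants, such that $N$ vanishes on the exponents of the $t_i$ and*

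$$f=\sum_m f_m\,y^m(1+t_1+\dots+t_r)^{g(m)},\qquad f_\tau=\sum_m f_m\,y^m.\tag{6}$$

*Here $r\ge1$, and $g$ is an integral form with $g(m)\ge1$ in every term.*

*Proof.* Take a ray of $C$. The Horn forms vanishing on it are positive and add up to $1$ on each exponent of the corresponding polynomial $e$. So on each exponent exactly one of them is nonzero, and they are linearly independent. Lemma 8 now gives facet forms $h,h'$ and a lattice vector $\xi$ such that $h(\xi)=1$, $h'(\xi)=-1$, and all other Horn forms vanish at $\xi$. We call such $h,h'$ *paired*.

We claim that there is a set of at least two facet forms, any two of them paired, whose sum is interior. If $h+h'$ is interior, take $\{h,h'\}$. Otherwise $h+h'$ is proportional to no Horn form. The forms of the facet $h=0$ are then the restrictions of $h'$ and of $B\setminus\{h,h'\}$, with none combined. By induction that facet has such a set. Lift it to $B$, and adjoin $h$ if it contains $h'$. The new sum is interior, because it vanishes at $\xi$ and $C$ projects along $\xi$ into the facet. This proves the claim.

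Let $h_0,\dots,h_r$ be the set and $g$ its sum. Let $\xi_i$ pair $h_i$ with $h_0$. By (3), a positive multiple $t_i$ of $x^{\xi_i}$ satisfies
$$h_i(Df)=t_i\,h_0(Df)$$
on $X$, and hence on $T$ by homogeneity. Write $f=\sum y^mp_m(t)$, where $h_1(m)=\dots=h_r(m)=0$. The equations become $(1+\sum t_j)\,\partial p_m/\partial t_i=g(m)\,p_m$, which gives (6). ∎

The remaining case is covered by the following result, proved in § 6.

**THEOREM 3.** *If $X$ is not regular, there is a real Laurent polynomial $\varphi$ such that $X\cap\{\varphi=0\}$ is nonempty, is different from $X$, and is invariant under a one-dimensional subtorus.*

## 4. A singular example

The following curve comes from the discriminant of a cubic, cf. [7]. For $\frac12<t<2$ put $z=(2t-1)(2-t)/t$, and let $M$ consist of the points

$$x=\Big(\frac{2z}{3},\ \frac{4(2t-1)^3}{27t^2},\ \frac{4(2-t)^3}{27t},\ \frac{z^2}{27}\Big).$$

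The coordinates add up to $1$. With $a=u_1+3u_2+2u_4$ and $b=u_1+3u_3+2u_4$ we find

$$\frac{d}{dt}\log x^u=\frac{2(t+1)}{3t}\Big(\frac a{2t-1}-\frac b{2-t}\Big).$$

So $x^u$ is largest at $t=(2a+b)/(a+2b)$. This is a re-estimation formula, because the inequality of the means gives $P(y)/P(x)\ge(y^u/x^u)^{1/P(x)}$ when $u_j=x_j\,\partial P/\partial x_j$.

Taking $u=x$ shows that $t$ is a rational function of $x$. If $M$ had the form (1), then $t$ would be a nonconstant rational function of $\theta$ taking the four values $0,\frac12,2,\infty$ only at the three points $\theta=0,1,\infty$. This is impossible. The main theorem does not apply because the complex curve has a cusp at $t=-1$, which lies outside $M$.

## 5. Reduction to a cube

**THEOREM 4.** *An admissible variety $X$ of dimension $k$ has a birational parametrization of the form (1), with $c_j>0$ and integers $a_{ij},b_{ij}$.*

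*Proof.* We use induction on $k$, the case $k=0$ being trivial. After translating by a positive point and shrinking $T$, we may assume that $X$ lies in no translate of a proper subtorus. If the codimension is at least two, Theorem 1 and the induction hypothesis give the result. A torus of positive dimension does not have degree one, so it remains to treat hypersurfaces.

Suppose $X$ is regular. In (6) substitute $t_i=s_i/s_0$ and $y=s_0^{\,g}\,y'$, where $s_0+\dots+s_r=1$. This identifies $X$ birationally with the product of $\{f_\tau=1\}$ and the hyperplane $\sum s_i=1$. The first factor is admissible by Lemmas 4 and 5, or is a point. The second is parametrized by $s_0=\theta_1$, $s_1=(1-\theta_1)\theta_2$, and so on.

Suppose $X$ is not regular. Take $\varphi$ from Theorem 3, with its sign chosen so that it is positive somewhere on $X\cap T_+$. Put
$$\tilde X=\{(x,\varphi(x)):x\in X,\ \varphi(x)\ne0\}\subset T\times\mathbb C^*.$$
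The set removed from $X$ carries a free action of $\mathbb C^*$, so its Euler characteristic is zero. By (H), $\tilde X$ has degree one, and it is therefore admissible.

Now $\tilde X$ has dimension $k$ and codimension two. Since $\varphi$ has zeros on $X$, it lies in no translate of a proper subtorus. So $\tilde X$ falls under the case already treated, and we project its parametrization to $X$. ∎

*Proof of the main theorem.* First consider any map $\mu$ of the form (1), with integral exponents, that depends on each $\theta_i$ and has $\sum\mu_j$ constant. The $\mu_j$ are bounded on the cube, so the exponents are nonnegative. Neither vector $a_i=(a_{ij})_j$ nor $b_i=(b_{ij})_j$ is zero, since otherwise $\sum\mu_j$ would be strictly monotone in $\theta_i$. Hence for $u\in\mathbb R^n_+$ the function $\mu(\theta)^u$ has a unique maximum on the cube, at

$$\hat\theta_i(u)=\frac{a_i\cdot u}{(a_i+b_i)\cdot u}.\tag{7}$$

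Let $\pi$ be a re-estimation formula. By Lemma 1, $X$ is admissible, so Theorem 4 supplies such a map $\mu$. Among positive vectors with the same coordinate sum as $u$, the function $x^u$ is largest only at $x=u$. It follows that $\hat\theta\circ\mu$ is the identity, and that $\pi(x)=x$ on $M$.

Choose a generic $\theta$ in the cube. For $u$ near $\mu(\theta)$, the point $\mu(\hat\theta(u))$ is critical for $x^u$ on $X$. Since $X$ has degree one, $\pi=\mu\circ\hat\theta$. Thus $\mu$ is a diffeomorphism onto $M$, with inverse $\hat\theta$.

Conversely, given a diffeomorphism (1), put $\pi=\mu\circ\hat\theta$. Regard $Q$ as a polynomial in $y_{i1}=\theta_i$ and $y_{i2}=1-\theta_i$. With $u_j=x_j\,\partial P/\partial x_j$ the chain rule gives
$$y_{i1}\frac{\partial Q}{\partial y_{i1}}=a_i\cdot u,\qquad y_{i2}\frac{\partial Q}{\partial y_{i2}}=b_i\cdot u.$$
So (7) yields (2). By [2, Theorem 9], $Q(y)\le Q((1-t)y+t\,\mathscr T_Q(y))$ for $0\le t\le1$ whenever $Q$ has nonnegative coefficients. Hence $\pi$ is a re-estimation formula. Uniqueness follows from Lemma 1. ∎

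Transporting the last inequality by $\mu$ gives the following.

**COROLLARY.** *If $X$ is nonsingular and $M$ has a re-estimation formula, then every $\sigma_P$ is homotopic to the identity through growth transformations for $P$. In particular $\sigma_P$ maps each component of each set $\{x\in M:P(x)>c\}$ into itself.*

## 6. Proof of Theorem 3

Choose a maximal nonzero face $\tau$ on which some negative Horn form vanishes. Let $\gamma$ and $e$ be as in Lemma 4. The hypersurface $\{e=1\}$ is admissible, with Horn map $\gamma^{-\gamma}\psi^\tau$. It is regular by the maximality of $\tau$.

Apply Lemma 9 to $e$. If all the $g(m)$ equal $1$, then $e$ is $1+\sum t_i$ times a face polynomial. That polynomial is not a monomial, because $B^\tau$ has a negative member, so Lemma 9 applies to it in turn. We arrive at one of two forms:

**(A)** $e=\sum e_m\,y^m(1+\sum t_i)^{g(m)}$, where all $g(m)\ge1$ and some $g(m)\ge2$;

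**(B)** $e=p(y)\,(1+\sum t_i)(1+\sum t'_j)$.

Let $E$ and $E'$ be the spans of the exponents of the $t_i$ and of the $t_j'$. We regard $t$ and $t'$ as vectors in these spaces. The form $\gamma$ vanishes on both.

**Step 1: a determinant.** Choose a complement $\Lambda'$ to $\Lambda\cap\langle\tau\rangle$, and write $u=(v,u'')$ and $x=(x',x'')$ accordingly. By (5), the inverse of $Df$ is $N(u)^N\psi(u)$. Absorbing the factor $N^N$ in $\Psi$, we write this inverse as

$$x'=z\,\Psi'(u),\qquad x''=\Psi''(u),\qquad z=\psi^\tau(v).\tag{8}$$

Here $v=De(z)$, and $\Psi''(0,\cdot)$ is the inverse of $Df_\tau$. So $(v,x'')$ are local coordinates near a point $(0,u_0'')$ of the relative interior of $\tau$.

The matrix $\Gamma=\partial\log\Psi/\partial u$ is symmetric and holomorphic there, and its $u''$-block $\Gamma''$ is invertible. The Schur complement $H$ of that block is the derivative of $\log\Psi'$ with respect to $v$ at fixed $x''$. Since $H$ is symmetric, there is a holomorphic function $R(v,x'')$ with
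$$\log\Psi'=\nabla_vR,\qquad H=\nabla_v^2R.$$

Put $K(z)=\partial De/\partial\log z$. The determinants $J=\det(\partial\log x/\partial u)$ and $J_0=\det(\partial\log z/\partial v)$ have no zeros or poles off the Horn hyperplanes, because the maps have regular left inverses there. So they are products of powers of Horn forms. Moreover
$$J/J_0=\det\Gamma''\cdot\det(I+KH).$$

As a function of $v$, the matrix $K$ is homogeneous of degree one. Hence $J/J_0$ at $(\varepsilon v,u_0'')$ has a nonzero limit independent of the generic vector $v$. No member of $B^\tau$ therefore occurs in $J/J_0$. We conclude that

$$\det\big(I+K(z)H(v,x'')\big)=U(v,x''),\qquad v=De(z),\tag{9}$$

where $U$ is holomorphic and nonzero near $v=0$. By continuity (9) holds for every $z$ with $De(z)$ small.

**Step 2: $R$ is affine on $E$, or in case (B) on one of $E,E'$.** Fix $x''$. We first show that for small $\alpha\in E$,

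$$\alpha^{\mathsf T}H(I+K_0H)^{-1}\alpha=0,\qquad K_0=\operatorname{diag}\alpha+\alpha\nu^{\mathsf T}+\nu\alpha^{\mathsf T},\tag{10}$$

where $H$ is evaluated at $v=\alpha$ and $\nu$ is a fixed vector.

In case (A), choose $y_0$ so that
$$a=\sum e_m\,g(m)\,y_0^m\ne0,\qquad b=\sum e_m\,g(m)(g(m)-1)\,y_0^m\ne0.$$
Put $\nu=a^{-1}\sum e_m\,g(m)\,y_0^m\,m$. Let $t$ tend to a point $t^0$ with nonzero coordinates and $1+\sum t_i^0=0$. Write $\delta=1+\sum t_i$, and take $y=(s\delta)^\gamma\delta^{-g}y_0$ with $s\ne0$ small and fixed. Then $y^m\delta^{g(m)}=s\delta\,y_0^m$, and differentiation gives
$$v\to\alpha=sa\,t^0,\qquad K=K_0+\frac{sb}{\delta}\,tt^{\mathsf T}+o(1).$$
The determinant (9) stays bounded, so the formula for a perturbation of rank one gives (10). The lines through the vectors $t^0$ are dense in $E$. Hence (10) holds for all small $\alpha\in E$.

In case (B), choose $y_0$ with $p(y_0)=1$, and put $\nu=Dp(y_0)$ and $y=s^\gamma y_0$. Then $v=\omega\nu+\alpha+\beta$, where
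$$\omega=e(z),\qquad\alpha=s\Big(1+\sum t_j'\Big)t,\qquad\beta=s\Big(1+\sum t_i\Big)t'.$$
The quantities $(\omega,\alpha,\beta)$ are birationally equivalent to $(s,t,t')$, so we may treat them as independent variables. Differentiation gives
$$K=K_1+(\alpha\beta^{\mathsf T}+\beta\alpha^{\mathsf T})/\omega,$$
where $K_1$ is linear in $(\omega,\alpha,\beta)$ and equals $K_0$ when $\omega=0$ and $\beta=0$.

Let $a_{11},a_{12},a_{22}$ be the values of the symmetric form $H(I+K_1H)^{-1}$ on $(\alpha,\alpha)$, $(\alpha,\beta)$, $(\beta,\beta)$. They vanish to second order at the origin. Equation (9) becomes
$$(\omega+a_{12})^2-a_{11}a_{22}=\omega^2V^2,$$
with $V$ holomorphic and $V(0)=1$. The germ $\omega(1+V)+a_{12}$ therefore divides $a_{11}a_{22}$. It has nonzero differential, so it is prime. After exchanging $E$ and $E'$ if necessary, it divides $a_{11}$. Since it vanishes when $\omega=0$ and $\beta=0$, we obtain (10).

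Now put $\zeta=(I+K_0H)^{-1}\alpha$. By (10),
$$\zeta=\alpha-(\operatorname{diag}\alpha)H\zeta-\alpha\,(\nu^{\mathsf T}H\zeta).$$
So $\zeta\in E$ and $\zeta=\alpha+O(|\alpha|^2)$. Suppose that $R|_E$ is not affine, and let $R_j$ be its first nonzero homogeneous part of degree $j\ge2$. Then
$$0=\alpha^{\mathsf T}H\zeta=j(j-1)R_j(\alpha)+O(|\alpha|^{j+1}),$$
a contradiction.

In case (B) the two alternatives are analytic conditions on $x''$. So one of them holds for all nearby $x''$, and we may take it to be the one for $E$.

**Step 3: the polynomial $\varphi$.** Consider the rational function
$$1+\sum_i t_i\Big(x'\big/\Psi'\big(0,Df_\tau(x'')\big)\Big).$$
Let $\xi_i\in\Lambda'$ be the exponents of the $t_i$. Clearing denominators and common factors gives a real polynomial
$$\varphi=A_0(x'')+\sum_iA_i(x'')\,x'^{\,\xi_i}$$
with nonzero, relatively prime $A_i$. It is irreducible, because the $\xi_i$ are part of a basis.

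Its zero set $Z\subset T$ is invariant under $s^\gamma$, since $\gamma$ vanishes on the $\xi_i$ and on $\tau$. It is also invariant under $s^N$, since $(\Psi')^{\xi_i}$ is homogeneous of degree $(N-\gamma)(\xi_i)=N(\xi_i)$.

By (9), the map
$$\Theta(z,x'')=\big(z\exp\nabla_vR(De(z),x''),\ x''\big)$$
is locally biholomorphic wherever $De(z)$ is small. By (8) and continuity,
$$\gamma\big(Df(\Theta(z,x''))\big)=\gamma(De(z))=e(z).$$

Take $z$ with $1+\sum t_i(z)=0$, scaled by $s^\gamma$ so that $De(z)$ is small. Then $e(z)=0$ and $De(z)\in E$. By Step 2, the derivatives of $R$ in the directions $\xi_i$ are the same at $De(z)$ as at $0$. Hence $\Theta(z,x'')\in Z$. These points fill an open subset of $Z$, so $\gamma(Df)$ vanishes on all of $Z$.

Thus $f$ is constant along the orbits of $s^\gamma$ in $Z$, and $X\cap Z$ is invariant under this subtorus. Letting $s\to0$ shows that $f=f_\tau(x'')$ on $Z$, so $f$ does not vanish identically there. Since $Z$ is invariant under $s^N$, it meets $X=\{f=1\}$. For the same reason $Z$ cannot contain $X$, as it would then be all of $T$. This completes the proof. ∎
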